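\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\CUCRL}{{\tt C-UCRL}}

\title{A Short Proof of the Regret Bound for\\ Constrained Upper Confidence Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a constrained Markov decision process, an agent maximizes reward while keeping several average costs below given thresholds. For known transitions and unknown rewards and costs, Zheng and Ratliff proposed the algorithm {\CUCRL}. Their main theorem says that, with probability $1-\delta$, it respects the constraints while learning and has pseudo-regret $O(T^{3/4}\sqrt{\log(T/\delta)})$. We give a short proof whose only outside ingredient is the Hoeffding--Azuma inequality. The argument uses no mixing estimates and no auxiliary linear programs, and it does not assume that the program solved by the algorithm is always feasible. We also correct the condition on the length of the exploration phase.
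\end{abstract}

\section{Introduction}
\label{sec:intro}

Reinforcement learning is often used where reward is not the only concern. A vehicle should rarely enter hazardous terrain, for example, and a transmitter should stay within its power budget. Constrained Markov decision processes (CMDPs) express such requirements as bounds on average costs \citep{altman1999}. When the costs are unknown, one would like the bounds to hold for every policy used during learning.

\citet{zheng2020} study this problem with a known transition kernel. Their algorithm, {\CUCRL}, alternates between a safe baseline policy and the solution of a linear program built from upper confidence bounds. Their regret proof has two substantial parts. The first passes from the true program to the estimated one through a chain of auxiliary programs, perturbing one constraint at a time. The second shows that every baseline phase visits every state-action pair many times. It relies on the Chernoff bound for Markov chains of \citet{chung2012}, which is proved by spectral methods.

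Both parts can be avoided. The regret per step is controlled by a single number, the largest error in any estimated reward or cost, and one convex combination shows this for all constraints together. To make that error small, it is enough that a fixed fraction of short stretches of baseline play visit each pair once. The indicator of such a visit is a bounded observation, just like a reward or a cost, so one union bound handles all three.

\paragraph{Contributions.}
We prove the safety guarantee (Theorem~\ref{thm:safe}) and the regret bound (Theorem~\ref{thm:regret}) for {\CUCRL} with its original schedule and confidence radii. The two hold together with probability at least $1-\delta$. The regret proof consists of two lemmas, each a few lines long, and a sum. Our hypotheses are weaker than those used in the original proof: the result holds for every $\delta$ and every number of episodes, provided the baseline phase has at least as many steps as there are states. The printed statement bounds the length of that phase from above, although its proof needs a bound from below. We show by example that a lower bound cannot be omitted.

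\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work and the origin of the ideas we use. Section~\ref{sec:algo} describes the model, the algorithm and the assumptions. Section~\ref{sec:analysis} contains the proofs, Section~\ref{sec:example} gives the example, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

The closest work is \citet{zheng2020}, to whom the algorithm and both guarantees are due. We refer throughout to the arXiv version, which contains the only earlier proof of these guarantees that we know. Our safety proof is theirs with a different union bound.

Later work obtains regret of order $\sqrt T$, up to logarithms, with no constraint violation for other algorithms. Examples are \citet{pacchiano2021} for bandits, and \citet{tliu2021} and \citet{bura2022} for episodic CMDPs; see \citet{zuo2026} for adversarial losses. The first three enlarge the reward bonus to compensate for pessimism about costs. Their analyses establish optimism and then sum confidence widths along the executed policies. {\CUCRL} has no enlarged bonus, so those results do not apply to it, and our proof needs neither step. Average-reward CMDPs with unknown transitions are treated, again with other algorithms, by \citet{singh2020} and \citet{yu2026}.

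The tools below are known. Mixing with a strictly feasible point to restore feasibility is classical \citep{robinson1975}. It appears in \citet{zheng2020}, \citet{pacchiano2021} and \citet{tliu2021} with a weight chosen to make an estimated constraint tight. We use the explicit weight that is customary for uniformly tightened programs, as in \citet{xliu2021}. Counting visits by cutting a trajectory into windows and applying Hoeffding's inequality is an idea found in \citet{auer2007}. Finally, we regard {\CUCRL} as certainty equivalence with forced exploration, a scheme that \citet{altman1991} analyzed asymptotically for CMDPs. Our contribution is to show that these elementary devices give the whole theorem.

\section{The Constrained Upper Confidence Algorithm}
\label{sec:algo}

Consider $S$ states, $A$ actions and a known transition kernel $P$. We write $x=(s,a)$ for a state-action pair. Playing $x$ produces a reward $r$ and $m\ge1$ costs $c_1,\dots,c_m$, all in $[0,1]$. Each pair has its own i.i.d.\ sequence of such observation vectors, and the $n$-th visit reveals the $n$-th vector. The letter $f$ stands for any of $r,c_1,\dots,c_m$, and $\bar f\in[0,1]^{SA}$ is its unknown vector of means.

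\subsection{Constrained Markov Decision Processes}

The stationary occupation measures form the convex set
\[
\mathcal Y=\Big\{y\ge0:\ \sum_x y(x)=1,\quad \sum_{a}y(s,a)=\sum_x P(s\mid x)\,y(x)\ \text{ for all } s\Big\}.
\]
Given thresholds $d_1,\dots,d_m$, let $\bar y$ be a solution of
\[
\max\{\bar r^\top y:\ y\in\mathcal Y,\ \ \bar c_i^\top y\le d_i\ \text{ for all } i\}.
\]
A measure $y\in\mathcal Y$ defines the policy that plays $a$ in state $s$ with probability proportional to $y(s,a)$, with an arbitrary choice in states of mass zero. As in \citet{zheng2020}, the reward and costs of this policy are taken to be $\bar r^\top y$ and $\bar c_i^\top y$. In a unichain model these are its long-run averages from any initial state.

\subsection{The Algorithm and Its Assumptions}
\label{sec:assumptions}

{\CUCRL} receives $\delta\in(0,1)$, an integer $h\ge1$ and a baseline policy $\pi_0$. The baseline is safe: its occupation measure $y_0$ satisfies $\bar c_i^\top y_0\le d_i$ for all $i$. Set
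\[
L(t)=\log\frac{SA(m+1)\pi^2t^3}{3\delta}.
\]
Episode $k=1,2,\dots$ begins at time $t_k=1+hk(k-1)/2$ and has three stages.
\begin{enumerate}
\item Play $\pi_0$ for $h$ steps. We call this the \emph{baseline phase}.
\item Let $N_k(x)$ be the number of visits to $x$ so far, and let $\hat f_k(x)$ be the empirical mean of $f$ at $x$, or zero if $N_k(x)=0$. Put
\[
\tilde f_k(x)=\min\Big\{1,\ \hat f_k(x)+\sqrt{\frac{L(t_k)}{2\max\{1,N_k(x)\}}}\Big\},
\]
and let $\tilde y_k$ be any solution of
\begin{equation}
\max\{\tilde r_k^\top y:\ y\in\mathcal Y,\ \ \tilde c_{i,k}^\top y\le d_i\ \text{ for all } i\}.
\tag{RLP}\label{eq:RLP}
\end{equation}
\item Play the policy defined by $\tilde y_k$ for $(k-1)h$ steps.
\end{enumerate}
Zheng and Ratliff assume that \eqref{eq:RLP} is feasible in every episode. We allow it to be infeasible, and in that case set $\tilde y_k=y_0$. After $K$ episodes the elapsed time is $T=hK(K+1)/2$, and the \emph{pseudo-regret} is
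\[
\Delta(T)=\sum_{k=1}^K\Big[h\,\bar r^\top(\bar y-y_0)+(k-1)h\,\bar r^\top(\bar y-\tilde y_k)\Big].
\]
The regret bound uses two assumptions, whose constants the algorithm need not know.

\begin{assumption}[Slack]\label{as:slack}
There are $y^\circ\in\mathcal Y$ and $\beta\in(0,1]$ with $\bar c_i^\top y^\circ\le d_i-\beta$ for all $i$.
\end{assumption}

\begin{assumption}[Reachability]\label{as:reach}
There are a positive integer $\ell\le h$ and $p\in(0,1]$ such that, for every initial state and every pair $x$, a run of $\ell$ steps of $\pi_0$ visits $x$ with probability at least $p$.
\end{assumption}

Both hold in the setting of the original proof. That proof assumes a point $y^\circ\in\mathcal Y$ with $\bar c_i^\top(\bar y-y^\circ)>0$ for all $i$. Since $\bar y$ is feasible, Assumption~\ref{as:slack} holds with $\beta$ the smallest of these differences.

It also takes $\pi_0$ to be irreducible and aperiodic, with $y_0(x)\ge\rho>0$ for all $x$. Every state can then be reached from every other in at most $S-1$ transitions, and every action has positive probability. Hence \emph{Assumption~\ref{as:reach} holds whenever $h\ge S$}, with $\ell=S$ and with $p$ depending only on $P$ and $\pi_0$. The original lower bound on the visit counts, used for $K\ge2$, is positive only if
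\begin{equation}
h>\frac{72\,\xi}{\rho}\log\frac{\varphi SAK}{\delta},
\label{eq:long}
\end{equation}
where $\xi\ge1$ is the mixing time under $\pi_0$ and $\varphi\ge1$ depends on the initial distribution. Since $\rho\le1/(SA)$, this implies $h\ge S$.

\medskip
\noindent\textbf{Remark.} \emph{The original theorem is printed with the condition $\delta\le\varphi SAK\exp(-\rho h/(288\xi))$. The estimate in its proof requires the reverse inequality, which implies \eqref{eq:long}. We need neither inequality. Section~\ref{sec:example} shows that the printed one cannot replace Assumption~\ref{as:reach}.}

\section{Analysis: Safety and Regret}
\label{sec:analysis}

We use the Hoeffding--Azuma inequality in the following form \citep[Lemma~A.7]{cesa2006}. If $Z_1,Z_2,\ldots\in[0,1]$ are adapted to a filtration $(\mathcal F_j)$, then for all $n\ge1$, all $u>0$ and either fixed choice of sign,
\begin{equation}
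\Pr\Big\{\pm\sum_{j=1}^n\big(Z_j-\mathbb E[Z_j\mid\mathcal F_{j-1}]\big)>\sqrt{nu/2}\Big\}\le e^{-u}.
\label{eq:HA}
\end{equation}

\subsection{Safety Guarantee}

\begin{definition}
An algorithm is called \emph{$\delta$-safe} if the probability that it ever executes a policy violating a cost constraint is at most $\delta$.
\end{definition}

\begin{theorem}\label{thm:safe}
{\CUCRL} is $(\delta/3)$-safe, and in particular $\delta$-safe.
\end{theorem}

\begin{proof}
Apply \eqref{eq:HA} with $u=L(1+n/2)$ to the first $n$ samples of $c_i$ at $x$. For all $i$, $x$ and $n\ge1$ simultaneously, their average is at least $\bar c_i(x)-\sqrt{L(1+n/2)/(2n)}$, except with probability at most
\[
mSA\sum_{n\ge1}e^{-L(1+n/2)}\le\frac{3\delta}{\pi^2}\int_0^\infty\frac{dv}{(1+v/2)^3}=\frac{3\delta}{\pi^2}<\frac\delta3 .
\]
The policy of $\tilde y_1$ is never played, so let $k\ge2$. Then $N_k(x)\le t_k-1+h\le2(t_k-1)$, that is, $t_k\ge1+N_k(x)/2$. Hence $\tilde c_{i,k}(x)\ge\bar c_i(x)$ at every visited pair. At an unvisited pair $\tilde c_{i,k}(x)=1$, because $L(t_k)\ge L(2)>2$. Thus every feasible point of \eqref{eq:RLP} satisfies the true constraints, as does $y_0$.
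\end{proof}

\subsection{Regret Bound for {\CUCRL}}

The first lemma converts estimation error into regret. The signs of the errors play no role.

\begin{lemma}\label{lem:lp}
Under Assumption~\ref{as:slack}, if $\|\tilde f_k-\bar f\|_\infty\le\eta$ for all $f$, then $\bar r^\top(\bar y-\tilde y_k)\le3\eta/\beta$.
\end{lemma}

\begin{proof}
The left side is at most $1$, so we may assume $\eta\le\beta$. The point
\[
z=(1-\eta/\beta)\,\bar y+(\eta/\beta)\,y^\circ\in\mathcal Y
\]
satisfies $\tilde c_{i,k}^\top z\le\bar c_i^\top z+\eta\le d_i$ for all $i$, so it is feasible for \eqref{eq:RLP}. Writing $\alpha=\bar r^\top(\bar y-y^\circ)$, we obtain
\begin{equation}
\bar r^\top\tilde y_k\ \ge\ \tilde r_k^\top\tilde y_k-\eta\ \ge\ \tilde r_k^\top z-\eta\ \ge\ \bar r^\top z-2\eta\ =\ \bar r^\top\bar y-(2+\alpha/\beta)\,\eta .
\label{eq:lp}
\end{equation}
Finally, $2+\alpha/\beta\le3/\beta$ because $\alpha,\beta\le1$.
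\end{proof}

The second lemma bounds the error. Fix $K$ and write $L=L(T)$. Cut each baseline phase into $\lfloor h/\ell\rfloor$ consecutive \emph{windows} of $\ell$ steps, ignoring any remainder. When $\tilde y_k$ is computed, the number of completed windows is $n_k=k\lfloor h/\ell\rfloor\ge kh/(2\ell)$.

\begin{lemma}\label{lem:error}
Under Assumption~\ref{as:reach}, with probability at least $1-\delta/T^2$, for all $k\le K$ and all $f$,
\[
\|\tilde f_k-\bar f\|_\infty\le\eta_k:=\frac2p\sqrt{\frac L{n_k}} .
\]
\end{lemma}

\begin{proof}
Attach $m+2$ sequences to each pair $x$: its reward samples, its samples of each cost, and the indicators that window $j=1,2,\dots$ visits $x$. Given the history at the start of its window, each indicator has mean at least $p$. Apply \eqref{eq:HA} with $u=L$ to all these sequences, both signs and all $n\le T$. The total failure probability is at most $2(m+2)SA\,Te^{-L}\le\delta/T^2$.

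Suppose there is no failure. Both $\tilde f_k$ and $\bar f$ have entries in $[0,1]$, so we may assume $\eta_k\le1$. The indicators give
\[
N_k(x)\ \ge\ pn_k-\sqrt{n_kL/2}\ =\ pn_k\big(1-\eta_k/\sqrt8\big)\ \ge\ pn_k/2 .
\]
The sampling error and the bonus at $x$ are each at most $\sqrt{L/(2N_k(x))}$, and truncation at $1$ cannot increase the error. Therefore $|\tilde f_k(x)-\bar f(x)|\le2\sqrt{L/(pn_k)}\le\eta_k$.
\end{proof}

It remains to add up the episodes.

\begin{theorem}\label{thm:regret}
Let Assumptions~\ref{as:slack} and~\ref{as:reach} hold, and fix any $\delta\in(0,1)$ and $K\ge1$. With probability at least $1-\delta$, every policy executed by {\CUCRL} satisfies the constraints, and
\[
\Delta(T)\ \le\ \sqrt{2hT}+\frac{10\sqrt\ell}{\beta p\,h^{1/4}}\;T^{3/4}\sqrt{L(T)}\ =\ O\big(T^{3/4}\sqrt{\log(T/\delta)}\big).
\]
\end{theorem}

\begin{proof}
If $K=1$, then $\Delta(T)\le h=T$ and Theorem~\ref{thm:safe} suffices. Otherwise $T\ge3$, so the events of Theorem~\ref{thm:safe} and Lemma~\ref{lem:error} hold together with probability at least $1-\delta/3-\delta/9$. Lemma~\ref{lem:lp} then gives
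\[
\Delta(T)\le hK+\sum_{k=1}^K(k-1)h\,\frac{3\eta_k}{\beta}
\le hK+\frac{6\sqrt{2\ell hL}}{\beta p}\sum_{k=1}^K\sqrt{k-1}
\le hK+\frac{4\sqrt{2\ell hL}}{\beta p}\,K^{3/2}.
\]
Now use $K\le\sqrt{2T/h}$ and $4\sqrt2\cdot2^{3/4}<10$.
\end{proof}

This completes the proof. The next remark only compares the constants hidden in the $O(\cdot)$.

\medskip
\noindent\textbf{Remark.}
Suppose the chain of pairs under $\pi_0$ is within total variation distance $1/4$ of $y_0$ after $\xi$ steps, from any start. After $t$ steps the distance is then at most $2^{-\lfloor t/\xi\rfloor}$ \citep[Section~4.5]{levin2017}. So the expected number of visits to $x$ in $\ell$ steps is within $2\xi$ of $\ell y_0(x)$, from any start. Conditioning on the first visit shows that $x$ is visited with probability at least $(\ell y_0(x)-2\xi)/(\ell y_0(x)+2\xi)$. Under \eqref{eq:long} we may therefore take $\ell=\lceil6\xi/\rho\rceil\le h$ and $p=1/2$. The coefficient of $T^{3/4}\sqrt L$ in Theorem~\ref{thm:regret} is then at most $20h^{1/4}/\beta$. This implies the form $O(mSA\,T^{3/4}\sqrt{\log(mSAT/\delta)})$ also stated by Zheng and Ratliff.

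Their calculation gives a coefficient of order $(1+m\alpha/\beta)SA\,\rho^{-1/2}h^{-1/4}$. To compare with it directly, replace the indicators in Lemma~\ref{lem:error} by the fraction of each baseline phase spent at $x$. Its conditional mean is at least $\rho-2\xi/h\ge\rho/2$. For $k\ge8L/\rho^2$ the same argument gives $N_k(x)\ge\rho hk/4$, and so an error of at most $\sqrt{8L/(\rho hk)}$. Thus \eqref{eq:lp} applies with this error after $O(L)$ episodes, which cost $O(L^2)$ in total. The leading coefficient becomes of order $(1+\alpha/\beta)\,\rho^{-1/2}h^{-1/4}$, without the factors $m$ and $SA$.

\subsection{The Constrained Multi-Armed Bandit Case}

With a single state, Assumption~\ref{as:reach} holds with $\ell=1$ and $p=\min_a\pi_0(a)$ whenever this minimum is positive. Theorem~\ref{thm:regret} therefore gives the following.

\begin{corollary}
Consider a constrained bandit satisfying Assumption~\ref{as:slack}, with a safe baseline that gives every arm positive probability. For every $h\ge1$, {\CUCRL} is $\delta$-safe, and $\Delta(T)=O(T^{3/4}\sqrt{\log(T/\delta)})$ with probability at least $1-\delta$.
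\end{corollary}

\section{An Example with a Short Baseline Phase}
\label{sec:example}

We show that Assumption~\ref{as:reach} cannot be dropped, even when the printed hypotheses of the original theorem hold. Fix $h$, take states $0,1,\dots,n$ with $n=2h+1$, and start at $0$. The action \emph{forward} moves from $s$ to $\min\{s+1,n\}$, and the action \emph{back} moves to $0$. The reward and the single cost both equal $1$ at $(0,\text{forward})$ and $0$ elsewhere. Let $d_1=1$, so that every point of $\mathcal Y$ is feasible for \eqref{eq:RLP}.

The uniform baseline is safe, irreducible and aperiodic, with reward and cost $1/4$. The optimal policy alternates between states $0$ and $1$, with reward and cost $1/2$. The reward and cost gaps required in the original statement are thus both $1/4$, and its printed condition on $\delta$ holds for all large $K$.

For $k\ge2$, as long as state $n$ is unvisited we have $\tilde r_k(n,\text{forward})=1$, so the point mass at this pair solves \eqref{eq:RLP}. The algorithm leaves open both the choice among solutions and the action in states of mass zero. Let it choose this solution and play \emph{back} in all other states. The first two baseline phases together reach at most state $2h$, and every later one starts at $0$. Hence state $n$ is never visited, every $\tilde y_k$ with $k\ge2$ has true reward $0$, and $\Delta(T)\ge T/4$ with probability one.

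\section{Conclusion}
\label{sec:conclusion}

The regret bound for {\CUCRL} follows from two facts. After $k$ baseline phases all estimates are accurate to $O(\sqrt{L/k})$, and a linear program with slack loses only a constant times the error in its data. Summing over $O(\sqrt T)$ episodes of linearly growing length gives the exponent $3/4$. The upward bias of the cost estimates is used only for safety, and that of the reward estimates is not used at all.

Like the original guarantees, these concern the stationary reward and costs of the executed policies, and they require a known kernel. Bounds on the rewards and costs collected along the trajectory would need further control of how quickly those policies approach stationarity.

\end{document}
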